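# Structured Sampling for Stochastic Depth Without Knowing the Target Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine stratification of stochastic-depth masks cancels prescribed Fourier modes of the gradient and never does worse than i.i.d. sampling, but it must be told which modes to cancel. We show that this knowledge is worth at most a constant factor in the sampling budget, at any fixed tolerance, provided that masks may be evaluated in successive rounds. We construct an adaptive sampler that averages its $M$ gradients with equal weights, is unbiased, and has covariance at most the i.i.d. covariance for every function of the mask. For every $K$, its relative variance reduction is at least that of the best affine stratification with $K$ strata, minus $CK/M$. The constant $C$ is large but absolute; in particular, it does not depend on the depth $L$.

For survival probability $1/2$, the variance is $O(M^{-2/q})$ on the unit $\ell_q$ ball of Fourier coefficients, for all $1\le q\le2$ at once. A second sampler attains $M^{-2/q+o(1)}$ for every $0<q\le2$ along a sequence of budgets. These exponents are optimal whenever $2^L\ge2M$. Finally, adaptivity is necessary. For fixed $M$ and $L\to\infty$, a nonadaptive estimator that is never worse than i.i.d. sampling gains asymptotically nothing on some single mode, even with nonlinear post-processing.

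## 1 Introduction

Training a residual network with stochastic depth (Huang et al., 2016) requires estimating $\mu=\mathbb E[g(Z)]$. Here $Z\in\{0,1\}^L$ records which residual blocks are kept, and $g(Z)$ is the resulting gradient. Anonymous (2026) expands $g$ in the Fourier basis of the cube. For survival probability $1/2$ and any subspace $W$ of frequencies, that paper gives a stratification with $|W|$ strata that removes exactly the variance carried by $W$. The estimator is unbiased and *covariance dominant*: for every $g$, its covariance is at most that of i.i.d. sampling with the same budget.

The design helps only if $W$ contains the energetic modes. These are unknown and can change during training. For lack of a target set, the design is left out of that paper's experiments, and its conclusion asks how to choose one without prior spectral information.

The obvious remedy is to learn the modes first, and it has two defects. Identifying even one character from its values takes $L$ evaluations, while $M$ is typically smaller than $L$. Moreover, evaluations spent on learning and then discarded destroy dominance when there is nothing to learn. This leads to the question:

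> *Can a sampler that knows nothing about the spectrum compete with the best stratification, at a budget independent of depth, and still never lose to i.i.d. sampling?*

We show that it can, without identifying any mode. The basic step tries a few random flip patterns and keeps one with probability proportional to the squared change in the gradient that it caused. Later masks are paired by this flip. A positive-definiteness argument shows that, whatever $g$ is, the selected flip cancels *every* mode with probability at least $1/2$. Energetic modes are cancelled more often. We build two designs from this step.

- *Adaptive doubling* repeats the step with three trial flips per round.
- *Cross-fitted doubling* also cancels the errors of the trial masks themselves, which matters when the spectrum decays rapidly.

Our contributions are the following.

- **A safe selection rule.** The rule never favours the survival of any mode. It needs no scale parameter and no assumption on $g$ (Theorem 3.2).
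- **Two target-free designs.** Both are unbiased and covariance dominant, with every evaluation counted in the budget. Both satisfy oracle inequalities that do not involve the depth (Theorems 4.1 and 4.3).
- **Lower bounds.** The linear dependence on the number of modes and the exponents $2/q$ are optimal among all estimators. At large depth, dominance forces an estimator to be nearly a plain average on Boolean functions, so a gain on every mode must come from adaptive masks (Theorem 5.1).

The results are theoretical, and the constants are not optimized. Proofs are in Appendices A and B.

## 2 Related Work

**Universal integration rules.** Medians of randomized digital nets or lattice rules reach nearly optimal rates without knowledge of smoothness or weights (Goda et al., 2022; Pan, 2024; Goda & Krieg, 2024; Pan, 2025). This is the closest earlier work, and it already shows that fast rates do not require a known spectrum. These rules come with no guarantee of unbiasedness or dominance. Their nodes are nonadaptive, so at large depth Theorem 5.1(c) prevents any rule of this type from being dominant while gaining on every mode. Krieg & Novak (2015) and Bansal & Jiang (2024) give unbiased rules that exploit unknown smoothness, but their bounds favour low frequencies. Our bounds treat all frequencies alike and hold together with exact dominance.

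**Adaptive variance reduction.** Stratification directions and antithetic couplings have been tuned from samples before (Étoré et al., 2011; Ren et al., 2019). We know of no earlier procedure of this kind that is dominant for every integrand once the tuning samples are counted. Goldreich & Levin (1989) and Kushilevitz & Mansour (1993) find large Fourier coefficients explicitly, at a query cost that grows with $L$.

**Borrowed tools.** The positivity argument rests on Schoenberg (1938). Selection by squared distance resembles the seeding of Arthur & Vassilvitskii (2007). The random directions that start our second design are the completely random digital nets used with medians. Cyclic sample splitting comes from work on control variates (Avramidis & Wilson, 1993). The Bayes calculation behind Theorem 5.1, and essentially its part (a), are classical in finite-population sampling (Ghosh & Meeden, 1997).

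## 3 Formulation

### 3.1 Masks and Fourier Decomposition

Fix the parameters and the data batch. As in the sampling theorems of Anonymous (2026), the gradient is then an arbitrary function $g:\mathbb F_2^L\to\mathbb R^P$. Except in Section 4.3 and Appendix B, all survival probabilities equal $1/2$. Write

$$g(z)=\mu+\sum_{S\ne0}b_S\chi_S(z),\qquad \chi_S(z)=(-1)^{S\cdot z},\qquad e_S=\|b_S\|^2,\qquad R_0=\sum_{S\ne0}e_S .$$

A *mode* is a nonzero $S\in\mathbb F_2^L$, and $e_S$ is its *energy*. Let $\operatorname{tail}_k$ be the total energy outside the $k$ most energetic modes. Put $\|b\|_q=(\sum_{S\neq0}\|b_S\|^q)^{1/q}$.

Variance means the trace of the covariance. The average $\widehat g_{\rm iid}$ over $M$ independent masks has covariance $M^{-1}\sum_{S\ne0}b_Sb_S^\top$ and variance $R_0/M$. When $R_0>0$, the *relative variance reduction* of an estimator with $M$ masks is $\eta=1-M\operatorname{Var}(\widehat g)/R_0$. The affine stratification of Anonymous (2026) has

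$$\eta_{\rm exact}(W)=\frac1{R_0}\sum_{S\in W\setminus0}e_S .$$

### 3.2 Affine Blocks

The *block* with shift $z$ and directions $x_1,\dots,x_j$ is the list of $2^j$ masks $z+\sum_iu_ix_i$, $u\in\{0,1\}^j$. Repeated masks are counted with multiplicity. A mode $S$ *survives* the directions if $S\cdot x_i=0$ for all $i$. The average of $g$ over the block is

$$g_{x_1,\dots,x_j}(z)=\mu+\sum_{S\text{ survives}}b_S\chi_S(z).\tag{1}$$

Suppose that $M$ masks form a sequence of blocks of fixed sizes $n_1,n_2,\dots$. Suppose also that each shift is *fresh*, meaning uniform given the directions of its own block and all earlier blocks. By (1), the centered block sums are martingale differences. Orthonormality of the characters then shows that the plain average $\widehat g$ satisfies

$$\mathbb E\widehat g=\mu,\qquad \operatorname{Cov}(\widehat g)=\frac1M\sum_{S\ne0}\Gamma_S\,b_Sb_S^\top,\qquad \Gamma_S=\frac1M\sum_in_i^2\Pr(S\text{ survives block }i).\tag{2}$$

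Dominance follows if each mode survives block $i$ with probability at most $1/n_i$.

### 3.3 Selecting a Direction

**Definition 3.1 (Selection step).** *Let $f:\mathbb F_2^L\to\mathbb R^P$ and $m\ge2$. Draw $z_1,y_1,\dots,z_m,y_m$ independently and uniformly, and compute*

$$D_i=\|f(z_i)-f(z_i+y_i)\|^2 .$$

*The procedure $\mathrm{Select}_m(f)$ picks the index $i$ with probability $D_i/\sum_lD_l$, or uniformly if all $D_l$ vanish. It returns $x=y_i$.*

For $S\ne0$, put $a_S=-\mathbb E\chi_S(x)$.

**Theorem 3.2 (Selection is safe).** *For every $f$, every $m\geq2$ and every $S\ne0$, we have $a_S\ge0$. The law of $x$ is pointwise at most twice the uniform law. For every subspace $W$,*

$$\Pr(x\perp W)=\frac{1}{|W|}\Big(1-\sum_{S\in W\setminus0}a_S\Big)\le\frac1{|W|}.\tag{3}$$

The next lemma shows that energetic modes are cancelled more often.

**Lemma 3.3 (Selection makes progress).** *Let $f$ be nonconstant and let $x=\mathrm{Select}_m(f)$.*

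*(i) If $S$ carries a fraction $\lambda$ of the variance of $f$, then $a_S\ge\lambda^5/256$.*

*(ii) Let $W\ne\{0\}$ be a subspace. If the modes of $f$ have total energy $V$ inside $W$ and $\tau$ outside $W$, then*

$$V\Pr(x\perp W)\le V\big(1-2|W|^{-2}\big)^m+8m\tau .$$

## 4 Target-Free Spectral Elimination

### 4.1 Adaptive Doubling

**Construction.** Given $M\geq1$, let $J$ be the largest integer with $6(2^J-1)\le M$.

1. For $j=0,\dots,J-1$, set $x_{j+1}=\mathrm{Select}_3(g_{x_1,\dots,x_j})$. This evaluates $g$ on three *trial blocks*, with shifts $z_i$ and directions $x_1,\dots,x_j,y_i$. The round uses $6\cdot2^j$ masks.
2. Write the remaining budget as $\sum_{j\le J}c_j2^j$, with $c_J\le5$ and $c_j\in\{0,1\}$ for $j<J$. For each $j$, evaluate $c_j$ blocks with directions $x_1,\dots,x_j$ and new uniform shifts.
3. Return the average $\widehat g_{\rm AD}$ of all $M$ gradients.

Beyond sums of gradients, each round needs only three squared norms.

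For a mode with $e_S>0$, define its *effective rank*

$$\kappa_S=\sum_{T\ne0}\min\{1,e_T/e_S\}\le R_0/e_S .$$

Each mode at least as energetic as $S$ counts once, and each weaker mode counts in proportion to its energy.

**Theorem 4.1 (Variance of adaptive doubling).** *There is an absolute constant $C$ such that, for all $L,P,M$ and $g$, the estimator $\widehat g_{\rm AD}$ is unbiased and*

$$\operatorname{Cov}(\widehat g_{\rm AD})=\frac1M\sum_{S:\,e_S>0}\Gamma_S\,b_Sb_S^\top,\qquad 0\le\Gamma_S\le\min\Big\{1,\frac{C\kappa_S}{M}\Big\}.$$

*In particular, $\operatorname{Cov}(\widehat g_{\rm AD})\preceq\operatorname{Cov}(\widehat g_{\rm iid})$. If $M\ge8$, then $\Gamma_S<1$ whenever $e_S>0$, so the variance is strictly smaller for every nonconstant $g$.*

**Corollary 4.2 (Oracle inequalities).** *For every $k\geq1$ and every $q\in[1,2]$,*

$$\operatorname{Var}(\widehat g_{\rm AD})\le\frac{\operatorname{tail}_k}{M}+\frac{CkR_0}{M^2},\qquad \operatorname{Var}(\widehat g_{\rm AD})\le C\,M^{-2/q}\|b\|_q^2 .$$

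*If $R_0>0$, then $\eta_{\rm AD}\ge\eta_{\rm exact}(W)-C|W|/M$ for every subspace $W$.*

Thus $C|W|/\varepsilon$ masks match, to within $\varepsilon$, a stratification chosen with full knowledge of $g$. The first inequality is stronger, because it competes with any $k$ modes. Cancelling $k$ modes by affine stratification can require $2^k$ strata.

**Size of the constant.** The proof gives $C=4\cdot10^9$, through a crude estimate for intermediate spectra. If $g$ has a single mode, that mode survives $j$ rounds with probability exactly $8^{-j}$. In that case $\Gamma_S=13/16$ for $M=8$, and $\Gamma_S\le14/M$ for all $M$, at every depth.

### 4.2 Cross-Fitted Doubling

Adaptive doubling never corrects its first trial blocks, so its variance cannot fall below order $R_0/M^2$. Extending those blocks by the selected directions could introduce bias, because the directions depend on their shifts. We instead run three copies and let each correct another.

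**Construction.** Let $k$ be a power of two and let $d\ge3$ be an integer. Put $n=2^dk$ and $m=d^24^d$.

1. Draw a list $v$ of $\log_2n$ independent uniform directions.
2. For each *fold* $A\in\mathbb Z/3$, using independent randomness, set
$$x^A_{j+1}=\mathrm{Select}_m\big(g_{v,x_1^A,\dots,x_j^A}\big),\qquad j=0,\dots,d-1 .$$
3. Enlarge every trial block of fold $A$ by appending the directions $x_1^{A+1},\dots,x_d^{A+1}$.
4. Return the plain average $\widehat g_{\rm CF}$ over the masks of all enlarged blocks.

Every evaluation made in step 2 appears in the final average. The budget is

$$M=6mn\,2^d(2^d-1)\le6d^2\,32^d\,k .$$

**Theorem 4.3 (Variance of cross-fitted doubling).** *For all $L,P$ and $g$, the estimator $\widehat g_{\rm CF}$ is unbiased, its covariance is at most that of $M$ i.i.d. masks, and*

$$\operatorname{Var}(\widehat g_{\rm CF})\le\frac{\operatorname{tail}_k}{k}+2^{-d^2}R_0 .$$

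*With $d=\max\{3,\lceil(\log_2k)^{2/3}\rceil\}$ and $k\to\infty$, this gives $\operatorname{Var}(\widehat g_{\rm CF})\le M^{-2/q+o(1)}\|b\|_q^2$ for every fixed $q\in(0,2]$, uniformly in $L$, $P$ and $g$.*

Every affine stratification with $k$ masks has variance at least $\operatorname{tail}_k/k$. The theorem matches this value up to $\delta R_0$ using $k\exp(O(\sqrt{\log(1/\delta)}))$ masks, for any $\delta\in(0,1/2]$.

### 4.3 General Survival Probabilities

For $p_\ell\in(0,1)$, write $Z_\ell=\mathbf 1\{U_\ell<p_\ell\}$ with $U_\ell$ uniform on $[0,1]$, and run adaptive doubling on the binary digits of the $U_\ell$. In this subsection, $b_S$ denotes the coefficient of $\prod_{\ell\in S}(Z_\ell-p_\ell)/\sqrt{p_\ell(1-p_\ell)}$.

In this setting, the stratification of Anonymous (2026, Proposition C.1) achieves

$$\eta_{\rm exact}(W)=\frac1{R_0}\sum_{S\in W\setminus0}\rho_S^2e_S,\qquad\rho_S^2=\prod_{\ell\in S}\frac{\min(p_\ell,1-p_\ell)}{\max(p_\ell,1-p_\ell)} .$$

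**Corollary 4.4.** *For all $p\in(0,1)^L$, adaptive doubling is unbiased and covariance dominant. If $R_0>0$, then $\eta_{\rm AD}\ge\eta_{\rm exact}(W)-C|W|/M$ for every subspace $W$. Moreover, for $1<q\le2$,*

$$\operatorname{Var}(\widehat g_{\rm AD})\le CM^{-2/q}\Big(\sum_{S\ne0}\|b_S\|^q\prod_{\ell\in S}\beta_\ell\Big)^{2/q},\qquad\beta_\ell=\frac{(p_\ell(1-p_\ell))^{-q/2}}{2^q-2}.$$

## 5 Limits of Variance Reduction

In this section, an *estimator* is any randomized algorithm that evaluates a scalar function $g$ at most $M$ times and outputs a number $\widehat g$. It may be biased. It is *nonadaptive* if its masks do not depend on the observed values. Write $\operatorname{MSE}(g)=\mathbb E(\widehat g-\mu)^2$, and call $g$ *Boolean* if its values lie in $\{0,1\}$.

**Theorem 5.1 (Lower bounds).**

*(a) Let $M<K=2^r\le2^L$. If $\operatorname{MSE}(g)\le\gamma R_0/M$ for every Boolean $g$ that depends only on the first $r$ coordinates, then $\gamma\ge(K-M)/(K-1)$.*

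*(b) Let $2^L\ge2M$ and $0<q\le2$. If $\operatorname{MSE}(g)\le c\|b\|_q^2$ for every $g$, then $c\ge2(4M)^{-2/q}$.*

*(c) Let $M<2^L$. If a nonadaptive estimator satisfies $\operatorname{MSE}(g)\le R_0/M$ for every Boolean $g$, then some $g=(1+\chi_S)/2$ with $S\neq0$ has*

$$\sqrt{\frac{\operatorname{MSE}(g)}{R_0/M}}\ \ge\ \sqrt{\frac{2^L-M}{2^L-1}}-M\,2^{(M-L)/2}.$$

By (a), halving the variance of all functions whose spectrum lies in a subspace of size $K$ takes more than $K/2$ masks, even when the subspace is known. Corollary 4.2 achieves this with $2CK$ masks when it is unknown. Part (b) matches Corollary 4.2 up to a constant and Theorem 4.3 in the exponent. In (c), the right side tends to $1$ as $L\to\infty$ with $M$ fixed. Adaptive doubling makes the left side at most $\sqrt{14/M}$ for every $S$.

## 6 Training Consequences

Consider SGD in which the masks are the only source of noise. Let $\mathcal L\ge0$ be the excess loss over a reference point $\theta^\star$, and let $\bar g$ be the mean gradient. Assume that, along the iterates,

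$$\langle\bar g(\theta),\theta-\theta^\star\rangle\ge c\mathcal L(\theta),\qquad\|\bar g(\theta)\|^2\le B\mathcal L(\theta),$$

with $c,B>0$. Theorem 5.4 of Anonymous (2026) states that conditionally unbiased estimates of variance at most $v$, with step size $0<\alpha\le c/B$, give

$$\frac1T\sum_{t<T}\mathbb E\mathcal L(\theta_t)\le\frac{\|\theta_0-\theta^\star\|^2}{\alpha cT}+\frac{\alpha v}c .$$

Suppose that at each iterate the i.i.d. variance is at most $V$ and $\operatorname{tail}_k\le\varepsilon R_0$. By Theorem 4.1 and Corollary 4.2, restarting adaptive doubling at each step gives this bound with

$$v=\min\{1,\ \varepsilon+Ck/M\}\,V .$$

The sampler is given neither $k$ nor $\varepsilon$, and the energetic modes may change arbitrarily between steps.

## 7 Conclusion

Spectral elimination with covariance dominance does not need a target set. Reusing the flips that changed the gradient most competes with the best stratification at a constant-factor cost in masks, for any fixed tolerance and at any depth. At large depth, no dominant nonadaptive estimator can do so. Two questions remain open: the true size of $C$, and whether the factor $M^{o(1)}$ for $q<1$ can be removed.

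## A Proofs

### A.1 Proof of Theorem 3.2

Put $z=z_1$ and $z'=z_1+y_1$. These are independent and uniform, and $\chi_S(y_1)=\chi_S(z)\chi_S(z')$. For $u\ge0$ and every $S$, including $0$, define

$$G_S(u)=\mathbb E\big[\chi_S(y_1)e^{-uD_1}\big],\qquad\varphi(u)=G_0(u)=\mathbb Ee^{-uD_1}.$$

Expanding $e^{2u\langle f(z),f(z')\rangle}$ in its power series gives

$$G_S(u)=\sum_{i\ge0}\frac{(2u)^i}{i!}\Big\|\mathbb E\big[\chi_S(z)\,e^{-u\|f(z)\|^2}f(z)^{\otimes i}\big]\Big\|^2\ge0.\tag{4}$$

Let $B=D_2+\dots+D_m$, which is independent of $(z_1,y_1)$. If $B>0$, index $1$ is picked with probability

$$1-\frac{B}{B+D_1}=1-\int_0^\infty Be^{-uB}e^{-uD_1}\,du .$$

If $B=0$, it is picked with probability $1-(1-1/m)\mathbf 1\{D_1=0\}$.

Let $S\ne0$, so that $\mathbb E\chi_S(y_1)=0$. We have $\mathbb E[Be^{-uB}]=-(\varphi^{m-1})'(u)$. By symmetry among the $m$ indices,

$$a_S=m(m-1)\int_0^\infty G_S(u)\,\varphi(u)^{m-2}\,(-\varphi'(u))\,du+(m-1)\Pr(B=0)\lim_{u\to\infty}G_S(u).\tag{5}$$

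Both terms are nonnegative by (4), so $a_S\geq0$.

Fourier inversion gives $2^L\Pr(x=y)=1-\sum_{S\ne0}a_S\chi_S(y)$. Taking $y=0$ shows that $\sum_{S\ne0}a_S\le1$. Hence $2^L\Pr(x=y)\le2$ for all $y$. Finally, (3) follows from $\mathbf 1\{x\perp W\}=|W|^{-1}\sum_{S\in W}\chi_S(x)$. ∎

### A.2 Proof of Lemma 3.3

**Part (i).** Assume $\lambda>0$. The selection rule is unchanged by adding a constant to $f$ or rescaling it, so assume also that $\mathbb Ef=0$ and $\mathbb E\|f\|^2=1$.

Since $\sum_T\chi_T(y_1)=2^L\mathbf 1\{y_1=0\}$, we have $\sum_TG_T(u)=1$, where the sum includes $T=0$. Together with (4) and $\mathbb ED_1=2$, this gives

$$G_S(u)\le1-\varphi(u)\le2u.\tag{6}$$

The inequality $1-e^{-t}\le\sqrt t$ gives

$$\big\|\mathbb E[\chi_Se^{-u\|f\|^2}f]\big\|\ge\|\mathbb E[\chi_Sf]\|-\sqrt u\,\mathbb E\|f\|^2=\sqrt\lambda-\sqrt u .$$

Keep only the term $i=1$ in (4). For $u\le\lambda/4$ we obtain

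$$G_S(u)\ge2u\cdot\frac\lambda4\ge\frac\lambda4\,(1-\varphi(u)).$$

At $u=\lambda/4$, the first of these inequalities and (6) give $1-\varphi(\lambda/4)\ge\lambda^2/8$. Restrict the integral in (5) to $u\le\lambda/4$ and substitute $t=1-\varphi(u)$:

$$a_S\ge\frac\lambda4\int_0^{\lambda^2/8}m(m-1)\,t(1-t)^{m-2}\,dt .$$

The integral is the probability that at least two of $m$ independent uniform variables on $[0,1]$ fall below $\lambda^2/8$. It is therefore at least $\lambda^4/64$.

**Part (ii).** Assume $V>0$. Write $f=h+r$, where $h$ is the part of the Fourier expansion supported on $W$, including the mean $\bar h$.

The function $h$ is constant on each of the $|W|$ cosets of $W^\perp$. One coset has a value $h_1$ with $\|h_1-\bar h\|^2\ge V$. The centered values sum to zero, so another coset has a value $h_2$ with $\langle h_1-\bar h,h_2-\bar h\rangle\le0$. Then $\|h_1-h_2\|^2\ge V$.

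Each pair $(z_i,z_i+y_i)$ lands in these two cosets, in one order or the other, with probability $2|W|^{-2}$. Let $\mathcal E$ be the event that some pair does so. Put

$$Q=\sum_i\|r(z_i)-r(z_i+y_i)\|^2,\qquad\text{so that}\qquad\mathbb EQ=2m\tau .$$

We claim that on $\mathcal E$, given all the pairs, $x\perp W$ has probability at most $4Q/V$. This is trivial if $Q>V/4$. Otherwise the triangle inequality gives some $D_i\ge(\sqrt V-\sqrt Q)^2\ge V/4$. A flip $y_i\perp W$ leaves $h$ unchanged, so the weights $D_i$ of all such flips sum to at most $Q$. This proves the claim. Hence

$$\Pr(x\perp W)\le(1-2|W|^{-2})^m+8m\tau/V.\qquad∎$$

### A.3 Proof of Theorem 4.1

Fix $S$ with $e_S>0$, and imagine that the rounds continue indefinitely. Let $\pi_j$ be the probability that $S$ survives $x_1,\dots,x_j$. By (3), $\pi_j\le2^{-j}$.

**Dominance.** All shifts are fresh, so (2) applies. A trial block in round $j$ has size $2^{j+1}$, and $S$ survives it with probability $\pi_j/2$. Hence

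$$M\Gamma_S=6\sum_{j<J}4^j\pi_j+\sum_{j\le J}c_j4^j\pi_j.\tag{7}$$

Substituting $\pi_j\le2^{-j}$ gives $\Gamma_S\le1$. If $M\ge8$, then $\pi_1$ appears in (7) with a positive coefficient. Lemma 3.3(i) gives $\pi_1<1/2$, so $\Gamma_S<1$.

By (7), it remains to bound $\sum_j4^j\pi_j$ by a constant times $\kappa_S$. We use a potential function.

**Setup for one round.** Condition on a history in which $S$ survives $x_1,\dots,x_j$. The numbers $a_T$ below refer to the selection of $x=x_{j+1}$. Let $\mathcal T$ be the set of surviving modes other than $S$, and put

$$w_T=\min\{1,e_T/e_S\},\qquad \sigma=\sum_{T\in\mathcal T}w_T,\qquad\sigma'=\sum_{T\in\mathcal T}w_T\mathbf 1\{T\cdot x=0\},\qquad I=\mathbf 1\{S\cdot x=0\}.$$

For a function $F$ on $[0,\infty)$, define its *drift*

$$\Delta F=4\,\mathbb E[I\,F(\sigma')]-F(\sigma).$$

We bound the drift of three functions.

**Step 1: $F_0(\sigma)=1$.** By (3), $4\mathbb EI=2(1-a_S)$, so $\Delta F_0\le1$ always.

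If $\sigma<1$, every mode in $\mathcal T$ is weaker than $S$, and their total energy is $\sigma e_S$. Lemma 3.3(ii) with $W=\{0,S\}$ and $m=3$ gives $\mathbb EI\le1/8+24\sigma$. Therefore

$$\Delta F_0\le-1/4\qquad\text{if }\sigma\le1/384 .$$

**Step 2: $F_1(\sigma)=\sigma$.** Applying (3) to each subspace $\{0,S,T,S+T\}$ gives

$$\Delta F_1=-\sum_{T\in\mathcal T}w_T\,(a_S+a_T+a_{S+T})\le-\sigma a_S\le0.\tag{8}$$

Let $U$ be a surviving mode of largest energy. Every surviving $T$ has $e_T/e_U\le\min\{1,e_T/e_S\}$. So $U$ carries at least a fraction $1/(1+\sigma)$ of the variance of $g_{x_1,\dots,x_j}$.

If $U=S$, then (8) gives $\Delta F_1\le-\sigma a_U$. Otherwise $w_U=1$, and (8) gives $\Delta F_1\le-a_U$. By Lemma 3.3(i),

$$\Delta F_1\le-\frac{\min\{\sigma,1\}}{256(1+\sigma)^5}\le-\frac1{256\cdot13^5}\le-10^{-8}\qquad\text{if }1/384\le\sigma\le12 .$$

**Step 3: $F_2(\sigma)=(\sigma-3)_+$.** We have $\sigma'\le\sigma$, and $F_2(t)/t$ is nondecreasing. So for $\sigma>0$ we have $F_2(\sigma')\le\sigma'F_2(\sigma)/\sigma$, and (8) gives $\Delta F_2\le0$. The same bound is trivial for $\sigma=0$.

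Now let $\sigma\ge12$, and write $F_2(\sigma')=(\sigma'-3)+(3-\sigma')_+$. By (8) and $4\mathbb EI=2(1-a_S)$,

$$4\mathbb E[I(\sigma'-3)]\le(1-a_S)(\sigma-6)\le\sigma-6 .$$

For the second part, use $t_+\le(t+s)^2/(4s)$ with $t=3-\sigma'$ and $s=\sigma/2-3$:

$$(3-\sigma')_+\le\frac{(\sigma'-\sigma/2)^2}{2(\sigma-6)} .$$

We have $I=(1+\chi_S(x))/2$ and $\sigma'-\sigma/2=\frac12\sum_{T\in\mathcal T}w_T\chi_T(x)$. If $x$ were uniform, the expectation of $I(\sigma'-\sigma/2)^2$ would be

$$\frac18\Big(\sum_{T\in\mathcal T}w_T^2+\sum_{T:\ T,\,T+S\in\mathcal T}w_Tw_{T+S}\Big)\le\frac\sigma4 .$$

By Theorem 3.2, the true expectation is at most twice this. Thus $4\mathbb E[I(3-\sigma')_+]\le\sigma/(\sigma-6)\le2$, and

$$\Delta F_2\le(\sigma-6)+2-(\sigma-3)=-1\qquad\text{if }\sigma\ge12 .$$

**Step 4: telescoping.** Let $F=4F_0+5\cdot10^8F_1+5F_2$. In each of the three ranges of $\sigma$, Steps 1–3 give $\Delta F\le-1$.

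Let $\sigma_j$ be the value of $\sigma$ after $j$ rounds, and put

$$Y_j=4^j\,\mathbf 1\{S\text{ survives }x_1,\dots,x_j\}\,F(\sigma_j)\ge0 .$$

The drift bound gives $\mathbb EY_{j+1}\le\mathbb EY_j-4^j\pi_j$. Since $\sigma_0=\kappa_S-1$,

$$\sum_{j\ge0}4^j\pi_j\le F(\kappa_S-1)\le(5\cdot10^8+5)\,\kappa_S .$$

By (7), $M\Gamma_S\le7\sum_j4^j\pi_j\le4\cdot10^9\,\kappa_S$. ∎

### A.4 Proof of Corollary 4.2

Since $\kappa_Se_S\le R_0$, Theorem 4.1 gives

$$\Gamma_Se_S\le\min\{e_S,\ CR_0/M\}.\tag{9}$$

Use the second bound on the $k$ most energetic modes and the first bound on the rest. This proves the first inequality. Using the second bound on $W\setminus0$ instead proves the statement about $\eta$.

For $q\in[1,2]$, put $t=2/q-1\in[0,1]$. Then $\Gamma_S\le(C\kappa_S/M)^t$, and

$$\kappa_S\le\sum_{T\ne0}(e_T/e_S)^{q/2}=\|b\|_q^q/\|b_S\|^q .$$

Since $qt=2-q$,

$$\operatorname{Var}(\widehat g_{\rm AD})\le C^tM^{-1-t}\,\|b\|_q^{2-q}\sum_{S\ne0}\|b_S\|^q\le CM^{-2/q}\|b\|_q^2.\qquad∎$$

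### A.5 Proof of Theorem 4.3

**Unbiasedness and dominance.** Let $\omega_A$ be the randomness of fold $A$. Let $\Sigma_A$ be the sum of $g-\mu$ over its enlarged blocks, which is a function of $(v,\omega_A,\omega_{A+1})$.

Conditionally on $(v,\omega_{A+1},\omega_{A+2})$, the appended directions are fixed and the enlarged blocks of fold $A$ have fresh shifts. So $\Sigma_A$ has conditional mean zero, and its conditional covariance is computed as in (2). Under the same conditioning, $\Sigma_{A+1}$ is fixed. Hence $\mathbb E[\Sigma_A\Sigma_{A+1}^\top]=0$. Any two of the three folds are cyclically consecutive, so (2) holds for $\widehat g_{\rm CF}$.

An enlarged block from round $j$ has size $n_i=n\cdot2^{j+1}\cdot2^d$. The folds are independent given $v$. By (3), any mode survives this block with probability at most $n^{-1}2^{-j-1}2^{-d}=1/n_i$. This proves dominance.

**Reduction to one fold.** Let $\mathcal R$ be the total energy of the modes that survive $v,x_1,\dots,x_d$, where the $x_j$ are selected by one fold. Every enlarged block includes such a list among its directions. There are $3m$ blocks of each size, so $n_i\le M/(3m)$. By (2),

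$$\operatorname{Var}(\widehat g_{\rm CF})\le\frac{\sum_in_i^2}{M^2}\,\mathbb E\mathcal R\le\frac{\mathbb E\mathcal R}{3m}.\tag{10}$$

**The surviving energy.** Let $H$ consist of the $k$ most energetic modes, or of all modes if there are fewer than $k$. After the directions $v,x_1,\dots,x_j$, define:

- $W_j$, the span of the surviving members of $H$, all of whose nonzero elements survive;
- $V_j$, the total energy of the modes in $W_j$;
- $\tau_j$, the total energy of the surviving modes outside $H$.

Then $\mathcal R\le\tau_d+V_d$. By (3), $\mathbb E\tau_j\le2^{-j}\operatorname{tail}_k/n$.

Any $d+1$ linearly independent modes all survive $v$ with probability $n^{-d-1}$. A union bound gives

$$\Pr(\dim W_0>d)\le(k/n)^{d+1}=2^{-d(d+1)} .$$

The spaces $W_j$ decrease, and the dimension drops whenever $x_{j+1}\not\perp W_j$. So if $\dim W_0\le d$, then either $W_d=\{0\}$, or $x_{j+1}\perp W_j$ for some $j<d$. Therefore

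$$V_d\le R_0\mathbf 1\{\dim W_0>d\}+\sum_{j<d}V_j\,\mathbf 1\{\dim W_j\le d,\ x_{j+1}\perp W_j\}.$$

The surviving energy outside $W_j$ is at most $\tau_j$. By Lemma 3.3(ii), the $j$th summand has conditional expectation at most

$$R_0(1-2\cdot4^{-d})^m+8m\tau_j\le R_0e^{-2d^2}+8m\tau_j .$$

Summing these bounds,

$$\mathbb E\mathcal R\le(1+16m)\frac{\operatorname{tail}_k}n+\big(2^{-d(d+1)}+de^{-2d^2}\big)R_0 .$$

Insert this into (10). Since $n\ge8k$ and $1+d\le3m$, the stated variance bound follows.

**Rates.** Every mode outside $H$ has $\|b_S\|^q\le\|b\|_q^q/k$. Hence $\operatorname{tail}_k\le k^{1-2/q}\|b\|_q^2$. Also $R_0\le\|b\|_q^2$. For the stated choice of $d$, we have $M=k^{1+o(1)}$, and $2^{-d^2}$ decays faster than every power of $k$. ∎

### A.6 Proof of Theorem 5.1

We first prove one inequality from which all three parts follow. Consider Boolean functions on a set of $N>M$ points, and an estimator with $\operatorname{MSE}(g)\le\gamma R_0/M$ for all of them.

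By skipping repeated queries and adding unused ones, we may assume that exactly $M$ distinct points are evaluated. This preserves nonadaptivity. Write the output as $\Phi(\omega,y)$, where $\omega$ is the random seed and $y\in\{0,1\}^M$ lists the answers. Let $s$ be the number of ones in $y$, and put $\bar y=s/M$. The hypothesis, applied to the two constant functions, forces $\Phi(\omega,y)=\bar y$ almost surely when $s\in\{0,M\}$.

Give each nonconstant $g$ with $t$ ones the weight

$$\Pi(g)=\mathrm B(t,N-t)=\int_0^1\theta^{t-1}(1-\theta)^{N-t-1}\,d\theta .$$

Since $\binom Nt\mathrm B(t,N-t)=N/(t(N-t))$ and $R_0=t(N-t)/N^2$, we have

$$\sum_g\Pi(g)R_0(g)=\frac{N-1}N .$$

Fix $\omega$ and $y$. The functions that produce the answers $y$ are prescribed at $M$ points and free at the others. This has two consequences.

First, $\sum_g\Pi(g)(\bar y-\mu)^2$ does not depend on the query strategy. It equals its value for uniform sampling without replacement, whose variance is $R_0(N-M)/(M(N-1))$. The sum is therefore $(N-M)/(NM)$.

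Second, let $0<s<M$. The functions that produce $y$ have total weight $\mathrm B(s,M-s)$. At any unqueried point, their weighted mean value is $\mathrm B(s+1,M-s)/\mathrm B(s,M-s)=\bar y$. So the weighted mean of $\mu$ over these functions is also $\bar y$.

Expand $(\Phi-\mu)^2$ around $\bar y$. The cross term vanishes in the weighted sum, and averaging over $\omega$ gives

$$\frac{\gamma(N-1)}{NM}\ \ge\ \sum_g\Pi(g)\operatorname{MSE}(g)=\frac{N-M}{NM}+\sum_{y:\,0<s<M}\mathrm B(s,M-s)\,\mathbb E\big(\Phi(\omega,y)-\bar y\big)^2.\tag{11}$$

**Part (a).** Functions of the first $r$ coordinates are functions on a set of $K$ points. Apply (11) with $N=K$ and drop the last sum.

**Part (b).** Let $K$ be the power of two in $[2M,4M)$, so that $K\le2^L$. By Hölder's inequality, functions of the first $\log_2K$ coordinates satisfy $\|b\|_q^2\le K^{2/q-1}R_0$. Part (a) gives $cMK^{2/q-1}\ge1/2$. Hence $c\ge2(4M)^{-2/q}$.

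**Part (c).** Take $N=2^L$ and $\gamma=1$. The last sum in (11) is then at most $1/N$. Moreover,

$$\mathrm B(s,M-s)=\frac{M}{s(M-s)\binom Ms}\ge\frac4{M2^M}.$$

Hence, for every Boolean $g$, with $Y$ the observed answers,

$$\mathbb E(\widehat g-\bar Y)^2\le\sum_y\mathbb E\big(\Phi(\omega,y)-\bar y\big)^2\le\frac{M2^{M-L}}4.\tag{12}$$

So far we have not used nonadaptivity. It now implies that the distinct masks $z_1,\dots,z_M$ are the same for all $g$. Orthogonality of the characters gives

$$\sum_{S\ne0}\Big(\sum_i\chi_S(z_i)\Big)^2=NM-M^2 .$$

Thus some $g=(1+\chi_S)/2$ with $S\neq0$ has

$$\mathbb E(\bar Y-\mu)^2\ge\frac{N-M}{4M(N-1)} .$$

Combine this with (12) by the triangle inequality in $L^2$, and divide by $\sqrt{R_0/M}=1/\sqrt{4M}$. ∎

## B General Survival Probabilities

We prove Corollary 4.4. First suppose that each $p_\ell$ has at most $t$ binary digits. Then $g$ lifts to a function $\tilde g$ on the uniform cube $\mathbb F_2^{tL}$, with the same mean and covariance. Theorem 4.1 gives unbiasedness and dominance.

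The factor $(Z_\ell-p_\ell)/\sqrt{p_\ell(1-p_\ell)}$ has mean zero and depends only on the digits of $U_\ell$. So different sets $S$ contribute to disjoint sets of modes of $\tilde g$.

The correlation of this factor with the character of the first digit of $U_\ell$ is

$$\frac{\min(p_\ell,1-p_\ell)}{\sqrt{p_\ell(1-p_\ell)}}=\rho_{\{\ell\}} .$$

The mode formed by the first digits of the layers in $S$ therefore has energy $\rho_S^2e_S$. Applying (9) to these modes, for $S\in W\setminus0$, proves the bound on $\eta_{\rm AD}$.

For the $\ell_q$ bound, consider the $2^{j-1}$ characters of $U_\ell$ whose last involved digit is the $j$th. Each integrates to zero over every dyadic interval of length $2^{1-j}$. The function $\mathbf 1\{U_\ell<p_\ell\}$ is constant on all but at most one of these intervals. So each of these coefficients has absolute value at most $2^{-j}$. The $q$th powers of all its nonconstant coefficients sum to at most

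$$\sum_{j\ge1}2^{j-1-jq}=\frac1{2^q-2}.$$

The coefficients $\tilde b$ of $\tilde g$ thus satisfy $\|\tilde b\|_q^q\le\sum_{S\ne0}\|b_S\|^q\prod_{\ell\in S}\beta_\ell$, and Corollary 4.2 applies.

For arbitrary $p$, run the sampler on infinite digit strings, drawing digits as they are needed. Couple it, using the same randomness, with the run in which each $p_\ell$ is rounded to $t$ digits. Every query of the rounded run is uniform. So the two runs produce different masks with probability at most $ML2^{-t}$. The function $g$ is bounded, and $\mu$, $b_S$, $\rho_S$ and $\beta_\ell$ are continuous in $p$. All the assertions therefore pass to the limit $t\to\infty$. ∎
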